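# A single-recursion proof of the Marino–Xu theorem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a real Hilbert space, let $T$ be a nonexpansive mapping with a fixed point, $f$ an $\alpha$-contraction, and $A$ a bounded linear operator that is strongly positive with coefficient $\bar\gamma$. Suppose $0<\gamma<\bar\gamma/\alpha$. Marino and Xu proved that the iterates $x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_n\gamma f(x_n)$ converge strongly to the solution of a variational inequality over $\operatorname{Fix}(T)$, provided that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$. We give a short, self-contained proof from one recursion for a weighted mean of two squared distances. It uses neither asymptotic regularity nor weak cluster points of the iterates. The same estimate gives the convergence of the implicit scheme.

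*Keywords:* Nonexpansive mapping; Viscosity approximation; Halpern iteration; Variational inequality; Lyapunov function

## 1. Introduction

A convex function can often be minimized over the fixed points of a nonexpansive mapping by adding a vanishing correction to each application of the mapping. Throughout, $H\ne\{0\}$ is a real Hilbert space, $T:H\to H$ is nonexpansive, and $\operatorname{Fix}(T)\neq\emptyset$. The mapping $f:H\to H$ and the bounded linear operator $A$ satisfy

$$\|f(x)-f(y)\|\le\alpha\|x-y\|,\qquad \langle Ax,x\rangle\ge\bar\gamma\|x\|^2,\qquad x,y\in H,$$

where $0<\alpha<1$ and $\bar\gamma>0$. We fix $0<\gamma<\bar\gamma/\alpha$.

Marino and Xu [8] studied the iteration

$$x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_n\gamma f(x_n),\qquad x_0\in H, \tag{1}$$

with parameters $\alpha_n\in(0,1)$ such that

- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (C3) $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

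For constant $f$, this is the quadratic minimization method of [14,16]. For $A=I$ and $\gamma=1$, it is the viscosity method [9,15], which extends Halpern's iteration [5]. The main theorem of [8] says that $\{x_n\}$ converges strongly to the unique $p\in\operatorname{Fix}(T)$ with

$$\langle(A-\gamma f)p,\,w-p\rangle\ge0,\qquad w\in\operatorname{Fix}(T). \tag{2}$$

The shortest complete proofs known to us follow the pattern of Wittmann [12] and Xu [13]. For Halpern's iteration this is also the textbook proof [3, Theorem 30.1], recently formalized in [2]. One constructs $p$, by a metric projection or as the limit of an implicit scheme, and bounds the iterates. Three steps then remain:

1. A first recursion gives asymptotic regularity: $x_{n+1}-x_n\to0$, and hence $x_n-Tx_n\to0$.
2. Weak compactness and demiclosedness give $\limsup_n\langle\gamma f(p)-Ap,x_n-p\rangle\le0$.
3. A second recursion gives $\|x_n-p\|^2\to0$.

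Suzuki [11] and Aoyama and Kimura [1] found short reductions of the viscosity and hybrid steepest descent methods to Halpern's iteration. These take the convergence of that iteration as given, so the three steps are still needed. Another argument tracks the implicit scheme directly (see [16] and the account in [6, Section 4]). It requires a condition of Lions's type [7], $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^2)$, which excludes $\alpha_n=1/(n+2)$.

In this paper we prove the full theorem, under (C1)–(C3), without steps 1 and 2. We estimate the squared distance from an iterate to $p$, and also to one nearby point $z_s$ of the implicit scheme. The two estimates contain almost the same inner product, with opposite signs. In a suitably weighted mean these terms nearly cancel, so the quantity that steps 1 and 2 were designed to control drops out. One recursion remains.

The implicit scheme and the compactness argument in Proposition 3.1 go back to Browder [4]. Comparison with a fixed point $z_s$ of that scheme appears in Shioji and Takahashi [10], who combine it with asymptotic regularity and Banach limits to carry out step 2. Our contribution is the cancellation in Proposition 3.2, which we have not seen elsewhere. The convergence proofs quote only Banach's contraction principle and the fact that bounded sequences in $H$ have weakly convergent subsequences.

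## 2. Preliminaries

We need two elementary lemmas. Both are standard in substance (compare [16] and [13], respectively), and we prove both. Put

$$G=\gamma f-AT,\qquad S_t=T+tG,\qquad c=\frac{\bar\gamma-\gamma\alpha}{2},\qquad \tau=\frac{2c}{\|A\|^2}.$$

Then $G$ is continuous and (1) reads $x_{n+1}=S_{\alpha_n}x_n$. Since $\bar\gamma\le\|A\|$, we have $0<c\tau<1$.

**Lemma 2.1.** *For $0\le t\le\tau$, the mapping $S_t$ is $(1-ct)$-Lipschitz. Consequently, for all $x,y\in H$,*

$$\|S_tx-y\|^2+\|S_ty-y\|^2\le(1-ct)\|x-y\|^2+2\langle S_ty-y,\,S_tx-y\rangle. \tag{3}$$

**Proof.** For a unit vector $e$,

$$\|e-tAe\|\le\tfrac12\big(1+\|e-tAe\|^2\big)\le1-t\bar\gamma+\tfrac12t^2\|A\|^2\le1-t\bar\gamma+ct.$$

So $S_t=(I-tA)T+t\gamma f$ has Lipschitz constant at most $1-t\bar\gamma+ct+t\gamma\alpha=1-ct$. As $(1-ct)^2\le1-ct$, this gives

$$\|(S_tx-y)-(S_ty-y)\|^2\le(1-ct)\|x-y\|^2.$$

Expanding the left side yields (3). ∎

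**Lemma 2.2.** *Assume (C1)–(C3). If $M\ge0$ and real numbers $v_n$ satisfy*

$$v_{n+1}\le(1-c\alpha_n)v_n+M|\alpha_{n+1}-\alpha_n|$$

*for all large $n$, then $\limsup_n v_n\le0$.*

**Proof.** Fix $\eta>0$ and let $r_n=\max\{0,\,M|\alpha_{n+1}-\alpha_n|-c\eta\alpha_n\}$. Either alternative in (C3) gives $\sum r_n<\infty$; under the second, $r_n$ is eventually zero. For large $n$ we have $c\alpha_n<1$ and $v_{n+1}-\eta\le(1-c\alpha_n)(v_n-\eta)+r_n$. Hence, for large $m$ and all $n>m$,

$$v_n-\eta\le(v_m-\eta)\prod_{k=m}^{n-1}(1-c\alpha_k)+\sum_{k\ge m}r_k.$$

The product tends to $0$ by (C2). Let $n\to\infty$, then $m\to\infty$, then $\eta\to0$. ∎

## 3. A single-recursion proof

Fix $q\in\operatorname{Fix}(T)$, and let $B$ be a closed ball with center $q$ and any radius $R>\|Gq\|/c$. For $0\le t\le\tau$ we have $S_t(B)\subset B$, because

$$\|S_tx-q\|\le\|S_tx-S_tq\|+t\|Gq\|\le(1-ct)R+ctR=R,\qquad x\in B.$$

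For $0<t\le\tau$, the contraction $S_t$ therefore has its unique fixed point $z_t$ in $B$. This defines the implicit scheme

$$z_t=(I-tA)Tz_t+t\gamma f(z_t),$$

which does not depend on $R$. Since $S_t$ is affine in $t$,

$$S_tz_s-z_s=(t-s)Gz_s,\qquad S_tw-w=tGw\quad\text{for }w\in\operatorname{Fix}(T). \tag{4}$$

We begin by identifying the limit.

**Proposition 3.1.** *There is a sequence $s_k\to0$ in $(0,\tau]$ such that $z_{s_k}$ converges strongly to a point $p\in\operatorname{Fix}(T)$. This point is the unique solution of (2).*

**Proof.** Choose $s_k\to0$ such that $z_{s_k}$ converges weakly, say to $p$. By (3) with $x=z_t$ and $y=p$,

$$ct\|z_t-p\|^2+\|S_tp-p\|^2\le2\langle S_tp-p,\,z_t-p\rangle. \tag{5}$$

Along $t=s_k$, the vector $S_tp-p$ tends in norm to $Tp-p$, so the right side tends to $0$. Thus $Tp=p$. Now (4) and (5) give $c\|z_t-p\|^2\le2\langle Gp,z_t-p\rangle$, so $z_{s_k}\to p$ strongly.

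For $w\in\operatorname{Fix}(T)$, take $t=0$, $x=w$, $y=z_s$ in (3). By (4), we get $\langle Gz_s,w-z_s\rangle\le0$. In the limit along $s_k$ this is (2), since $Gp=\gamma f(p)-Ap$. If $p'$ is another solution, adding the inequalities for $p$ and $p'$ gives

$$0\ge\langle(A-\gamma f)p-(A-\gamma f)p',\,p-p'\rangle\ge2c\|p-p'\|^2,$$

so $p'=p$. ∎

Both convergence theorems come from the next estimate.

**Proposition 3.2.** *For every $\varepsilon>0$ there is $s\in(0,\tau]$ such that the functions*

$$V_t(x)=\Big(1-\frac ts\Big)\|x-p\|^2+\frac ts\,\|x-z_s\|^2$$

*satisfy*

$$V_t(S_tx)\le(1-ct)V_t(x)+ct\varepsilon,\qquad x\in B,\quad 0\le t\le s. \tag{6}$$

**Proof.** Since $z_{s_k}\to p$, $Gz_{s_k}\to Gp$, and $B$ is bounded, we can choose $s=s_k$ such that

$$2\langle Gp,u-p\rangle-2\langle Gz_s,u-z_s\rangle\le c\varepsilon\qquad\text{for all }u\in B. \tag{7}$$

Let $u=S_tx\in B$. Apply (3) with $y=p$ and with $y=z_s$, and use (4):

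$$\begin{aligned}
\|u-p\|^2&\le(1-ct)\|x-p\|^2+2t\,\langle Gp,u-p\rangle,\\
\|u-z_s\|^2&\le(1-ct)\|x-z_s\|^2-2(s-t)\langle Gz_s,u-z_s\rangle.
\end{aligned}$$

Add these with weights $1-t/s$ and $t/s$. The inner products contribute $t(1-t/s)$ times the left side of (7), which is a contribution of at most $ct\varepsilon$. ∎

Since $p,z_s\in B$, the definition of $V_t$ also gives, with $M=4R^2/s$,

$$V_0(x)=\|x-p\|^2,\qquad |V_t(x)-V_{t'}(x)|\le M|t-t'|,\qquad x\in B. \tag{8}$$

We treat the implicit scheme first.

**Theorem 3.3** ([8, Theorem 3.2]). *Let $T,f,A,\gamma$ be as in Section 1. As $t\to0^+$, $z_t$ converges strongly to the unique solution $p\in\operatorname{Fix}(T)$ of (2).*

**Proof.** Given $\varepsilon>0$, take $s$ from Proposition 3.2. For $0<t\le s$, putting $x=z_t$ in (6) gives $V_t(z_t)\le\varepsilon$. By (8), $\|z_t-p\|^2\le\varepsilon+Mt$. Let $t\to0$, then $\varepsilon\to0$. ∎

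The main theorem follows in the same way.

**Theorem 3.4** ([8, Theorem 3.4]). *Let $T,f,A,\gamma$ be as in Section 1, and let $\{\alpha_n\}\subset(0,1)$ satisfy (C1)–(C3). For every $x_0\in H$, the sequence (1) converges strongly to the unique solution $p\in\operatorname{Fix}(T)$ of (2).*

**Proof.** Choose $N$ with $\alpha_n\le\tau$ for $n\ge N$, and take $R$ so large that $x_N\in B$. Then $x_n\in B$ for all $n\ge N$.

Given $\varepsilon>0$, take $s$ from Proposition 3.2 and put $v_n=V_{\alpha_n}(x_n)-\varepsilon$. For large $n$ we have $\alpha_n\le s$, so (8) and (6) give

$$\begin{aligned}
v_{n+1}&\le V_{\alpha_n}(S_{\alpha_n}x_n)-\varepsilon+M|\alpha_{n+1}-\alpha_n|\\
&\le(1-c\alpha_n)v_n+M|\alpha_{n+1}-\alpha_n|.
\end{aligned}$$

By Lemma 2.2, $\limsup_n v_n\le0$. By (8), $\|x_n-p\|^2\le v_n+\varepsilon+M\alpha_n$. Hence $\limsup_n\|x_n-p\|^2\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

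The case $A=I$, $\gamma=\bar\gamma=1$ is the viscosity theorem.

**Corollary 3.5** ([15]). *With $T$ and $f$ as above and under (C1)–(C3), the iterates $x_{n+1}=(1-\alpha_n)Tx_n+\alpha_nf(x_n)$ converge strongly to the unique $p\in\operatorname{Fix}(T)$ such that $\langle p-f(p),w-p\rangle\ge0$ for all $w\in\operatorname{Fix}(T)$.*

**Remark 3.6.** In [8], (2) is also written as $p=P_{\operatorname{Fix}(T)}(I-A+\gamma f)p$. This is a restatement: $C=\operatorname{Fix}(T)$ is closed and convex, and a point $p\in C$ equals $P_Cu$ exactly when $\langle u-p,w-p\rangle\le0$ for all $w\in C$ (see [3]). Also, the proof of [8, Lemma 2.5] treats $A$ as self-adjoint, which Lemma 2.1 does not require. Our range of $t$ may be smaller than the one in [8], but this affects neither theorem, since $t\to0$ and $\alpha_n\to0$.

**Remark 3.7.** The function $V_t$ has a geometric meaning. With $y_t=p+(t/s)(z_s-p)$,

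$$V_t(x)=\|x-y_t\|^2+\frac ts\Big(1-\frac ts\Big)\|z_s-p\|^2.$$

So the proof follows a chord of the curve $t\mapsto z_t$. The usual bound for the speed of the curve itself is of order $1/t$, which is why tracking it leads to the condition $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^2)$. The chord has constant speed, and so (C3) is enough.
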